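# One prior for all sample sizes and all credibility levels

Claude

*Autonomous unpublished manuscript*

A single prior yields a credible set for every sample size and every level. In regular parametric models these sets are asymptotically confidence sets. In infinite-dimensional models they need not be [Cox (1993), Freedman (1999)], and positive results have mostly been obtained for one class of priors at a time. Knapik, van der Vaart and van Zanten (2011) obtained coverage by undersmoothing. Szabó, van der Vaart and van Zanten (2015) showed that empirical Bayes $L_2$-balls, inflated by a constant, are honest and adaptive over polished tail sequences, and Rousseau and Szabó (2020) treated sieve priors in other models. Adaptive bands were derived from specially designed sets by Ray (2017) and Castillo and Ročková (2021), and from a Lepski-type rule by Yoo and van der Vaart (2017).

Ghosal (2015) stated the problem without reference to a model or a metric. Given a convergence rate $\epsilon_n$, levels $\gamma_n$ and a slowly growing sequence $m_n$, he asked for sets that have, uniformly in the true parameter:

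(i) posterior probability at least $1-\gamma_n$,

(ii) frequentist coverage tending to one,

(iii) diameter $O_P(m_n\epsilon_n)$.

He suggested that credibility and coverage, even if they disagree at fixed levels, should agree as $\gamma_n\to0$. He left aside how fast the coverage should then approach one.

We solve this problem for i.i.d. observations from an arbitrary compact model, in an arbitrary norm. Whenever honest confidence balls attain an optimal, possibly adaptive, rate of polynomial type, there is one prior whose credible balls, inflated by a fixed factor exceeding $3$, satisfy (i)–(iii) for every sequence $\gamma_n\to0$, with $m_n$ a power of $\log(1/\gamma_n)$. The prior depends neither on the sample size nor on the level. Behind this is a finite-sample bound of order $\gamma^{1-\delta}$ on the probability of noncoverage, where $\delta>0$ is arbitrary. No entropy bound, conjugacy or local expansion of the likelihood is needed. We also show that $\delta$ cannot be zero, and that the result is false for independent observations that are not identically distributed.

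The closest general results known to us are those of Müller and Norets (2016) and Duanmu, Roy and Smith (2023). They use fixed point theorems to obtain a prior whose credible regions have frequentist coverage, on finite and on compact parameter spaces respectively. That prior is chosen for one sample size and one level. Hoffmann, Rousseau and Schmidt-Hieber (2015) give conditions under which sieve priors, changing with $n$, contract adaptively in a general loss. Kleijn (2021) obtains confidence sets by enlarging credible sets, with levels exponentially close to one in his nonparametric rate results. Our argument also uses a fixed point. The new difficulty is that a prior has only one unit of mass with which to protect infinitely many sample sizes.

Let $X_1,X_2,\ldots$ be i.i.d. from $P_\theta$, where $\theta$ ranges over a compact metric space $\Theta$ and $\theta\mapsto P_\theta$ is continuous in total variation. Such a model is dominated, so posteriors are given by Bayes's formula. The parameter of interest is $\psi(\theta)$, where $\psi$ is a continuous map into a separable Banach space. Let $\mu_n$ be the posterior distribution of $\psi$ given $n$ observations and $\hat\psi_n$ its mean. Let $h_n(\gamma)$ be the least radius of a ball around $\hat\psi_n$ with $\mu_n$-probability at least $1-\gamma$. All balls are closed.

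The rate $\epsilon_n(\theta)$ may depend on the parameter. For constants $A\ge1$ and $0<a\le b$, we assume that $\operatorname{diam}\psi(\Theta)\le A$ and

$$
A^{-1}\le\epsilon_1(\theta)\le A,\qquad A^{-1}(m/n)^a\le\frac{\epsilon_n(\theta)}{\epsilon_m(\theta)}\le A(m/n)^b\quad\text{for } m\ge n. \tag{1}
$$

Powers of $n$ with logarithmic factors are allowed. We also assume that there are statistics $T_n$ and $R_n>0$ such that, for all $\theta$ and $n$,

$$
P_\theta\bigl\{\|T_n-\psi(\theta)\|\le\epsilon_n(\theta)\le R_n\le A\epsilon_n(\theta)\bigr\}\ge 3/4. \tag{2}
$$

Thus some confidence ball has a radius of order $\epsilon_n(\theta)$. If the rate is free of $\theta$, we may take $R_n=\epsilon_n$, and (2) only says that some estimator attains the rate.

**Theorem 1.** *Assume (1) and (2), and let $M>3$ and $0<\delta<1$. There are a prior $\Pi$ on $\Theta$ and a constant $C=C(A,a,b,M,\delta)$ such that, for all $\theta\in\Theta$, $n\ge1$ and $0<\gamma<1/2$, the following hold with $P_\theta$-probability at least $1-C\gamma^{1-\delta}$:*

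*(a) every ball with $\mu_n$-probability at least $1-\gamma$, with center $c$ and radius $h$, satisfies*
$$\|\psi(\theta)-c\|\le Mh+\gamma\,\epsilon_n(\theta);$$

*(b) $h_n(\gamma)\le C(\log(1/\gamma))^b\,\epsilon_n(\theta)$.*

The constant does not involve the dimension of the model. When $b=1/2$, the cost of raising the credibility is $\sqrt{\log(1/\gamma)}$, as for a normal mean.

The small additive term in (a) is there because (2) permits a pessimistic rate, and it disappears when the rate is optimal. Call the rate *sharp* on $\Theta_0\subseteq\Theta$ if the usual mixture lower bound holds: for every $\xi>0$ there is $c_\xi>0$ such that, for all large $n$ and all $\theta\in\Theta_0$, the law $P_\theta^n$ is within total variation distance $\xi$ of a mixture of laws $P_{\theta'}^n$ with $\theta'\in\Theta$ and

$$\|\psi(\theta')-\psi(\theta)\|\ge c_\xi\max\{\epsilon_n(\theta),\epsilon_n(\theta')\}.$$

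**Corollary 1.** *Assume (1) and (2), let the rate be sharp on $\Theta_0$, and let $M>3$. There is a prior for which the conclusions of Theorem 1 hold and*

$$
\lim_{\gamma\to0}\ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta_0}P_\theta\bigl\{\|\psi(\theta)-\hat\psi_n\|>Mh_n(\gamma)\bigr\}=0 .
$$

Since $h_n(\gamma)$ is monotone in $\gamma$, the inflated ball satisfies (i)–(iii) on $\Theta_0$ for every $\gamma_n\to0$, with $m_n=(\log(1/\gamma_n))^b$. Any prescribed coverage below one is reached at a fixed level, with radius $O_P(\epsilon_n(\theta))$.

The idea of the proof is as follows. Under any prior, noncoverage is rare on average over the prior. A fixed point turns this into a uniform statement if the prior gives a fixed share of its mass to the worst parameters. We cannot reserve such a share for each sample size, so we use the same mass repeatedly. At sample size $2^j$ we move mass to badly covered parameters, but only to ones that play nearly the same role at all much smaller sample sizes. This can be checked from the data, because a large i.i.d. sample contains many small ones. Moving mass scale by scale is reminiscent of the construction of doubling measures by Vol'berg and Konyagin (1987).

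**Proof of Theorem 1.** Fix $\lambda\in(1,2)$ with $1+2\lambda^3\le M$, and put
$$\beta=\delta/4,\qquad \kappa=\min(a,1)/4,\qquad \langle u\rangle=\min\{1,\max(u,0)\}.$$
All constants, including those in "$\lesssim$", depend only on $A,a,b,M,\delta$.

We first raise the probability in (2) by the median device of Nemirovsky and Yudin (1983). For all $n,k\ge1$ there are statistics of $n$ observations with

$$
P_\theta\bigl\{\max(\|T_{n,k}-\psi(\theta)\|,\epsilon_n(\theta))\le R_{n,k}\le C_0k^b\epsilon_n(\theta)\bigr\}\ge1-e^{-k/8}. \tag{3}
$$

For $k\le n$, use $k$ groups of size $n'=\lfloor n/k\rfloor$. By Hoeffding's inequality, the event in (2) occurs in more than half of the groups, except with probability $e^{-k/8}$. Let $T_{n,k}$ be the group estimate around which the smallest radius is needed to contain more than half of the estimates. Its error is then at most $3\epsilon_{n'}(\theta)$. Let $R_{n,k}$ be $3A$ times a median of the group radii, and apply (1). For $k>n$, take a fixed point of $\psi(\Theta)$ and $R_{n,k}=A^2$.

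Next we express failure of (a) or (b) by a continuous loss. Put

$$
G_n(z,r)=\int\Bigl\langle\frac{\|s-z\|/r-1}{\lambda-1}\Bigr\rangle\,\mu_n(ds),
$$

so that

$$
\mu_n(s:\|s-z\|\ge\lambda r)\le G_n(z,r)\le\mu_n(s:\|s-z\|>r). \tag{4}
$$

Fix $j\ge0$ and $l\ge3$. From the first $2^j$ observations compute

$$
T=T_{2^j,32l},\qquad R=R_{2^j,32l},\qquad r_0=\frac{2^{-l-4}}{2^bAC_0}\,\sup_{k\ge32l}k^{-b}R_{2^j,k}.
$$

Let $\mathcal R$ consist of $r_0,\lambda r_0,\lambda^2r_0,\ldots$, up to and including the first term that is at least $2R$. Since $R/r_0\lesssim2^ll^b$, this set has $\lesssim l$ elements. Define $W_{jl}(z)$ as the largest of the numbers

$$
\bigl\langle2-2^l\inf_cG_n(c,r)\bigr\rangle\bigl\langle4G_n(z,2\lambda r)-2\bigr\rangle
\quad\text{and}\quad
\bigl\langle2^{l+2}G_n(T,R)-1\bigr\rangle, \tag{5}
$$

over $2^j\le n<2^{j+1}$ and $r\in\mathcal R$. It takes values in $[0,1]$ and is determined by the first $2^{j+1}$ observations. It is Lipschitz in $z$ with constant $\lesssim1/r_0$, and it is continuous in the posteriors for the bounded Lipschitz metric. We shall find a prior such that, for a large constant $C_*\ge1$,

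$$
w_{jl}(\theta):=\mathrm E_\theta W_{jl}(\psi(\theta))\le\alpha_l:=C_*\,l\,2^{-(1-3\beta)l}\qquad\text{for all }\theta,j,l. \tag{6}
$$

Let us check that (6) suffices. We may assume $\gamma\le1/8$. Choose $j,l$ with $2^j\le n<2^{j+1}$ and $2^{-l-1}<\gamma\le2^{-l}$. Except with probability $\alpha_l+9e^{-4l}\lesssim\gamma^{1-\delta}$, we have $W_{jl}(\psi(\theta))<1$, and the events in (3) occur at sample size $2^j$ for all $k\ge32l$. Then $r_0\le2^{-l-4}\epsilon_n(\theta)$, and the second term of (5) gives

$$
\mu_n(s:\|s-\psi(\theta)\|>3R)\le2^{-l-1},\qquad R\lesssim l^b\epsilon_n(\theta). \tag{7}
$$

Consider a ball as in (a). If $h\ge2R$, then (7) gives $\|\psi(\theta)-c\|\le h+3R\le Mh$. Otherwise let $r$ be the least element of $\mathcal R$ with $r\ge h$, so that $r\le\lambda h+r_0$. The first factor in the first term of (5) equals one. Hence $G_n(\psi(\theta),2\lambda r)<3/4$, and by (4) the ball contains a point within $2\lambda^2r$ of $\psi(\theta)$. Therefore
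$$\|\psi(\theta)-c\|\le(1+2\lambda^3)h+8r_0\le Mh+\gamma\epsilon_n(\theta).$$
For (b), apply (7) at all levels $l'\ge l$ together. The exceptional probabilities still sum to $\lesssim\gamma^{1-\delta}$. Summing the tail bounds gives $\|\hat\psi_n-\psi(\theta)\|\lesssim l^b\epsilon_n(\theta)$, and (b) follows from (7).

The proof of (6) uses two properties of the losses. The first is that, for every prior and every event $E$ determined by the first $2^j$ observations,

$$
\int\mathrm E_\theta\bigl[1_EW_{jl}(\psi(\theta))\bigr]\,d\Pi(\theta)\le C_1\,l\,2^{-l}\int\sqrt{P_\theta(E)}\,d\Pi(\theta). \tag{8}
$$

To see this, work under the joint law of the parameter and the data, and condition on the first $2^j$ observations. For $r\in\mathcal R$, stop at the first $n\in[2^j,2^{j+1})$ with $\inf_cG_n(c,r)<2^{1-l}$, if there is one. At that time we can choose a ball $D$ of radius $\lambda r$, centered in a fixed countable dense set, with $\mu_n(D^c)<2^{1-l}$. The conditional probability that $\psi(\theta)\notin D$ is at most $2^{1-l}$. By Doob's maximal inequality, the conditional probability that $\mu_m(D^c)>1/2$ for some $m\ge n$ is at most $2^{2-l}$. Outside these two events, $G_m(\psi(\theta),2\lambda r)\le1/2$ for all $m\ge n$. Summing over $r$, the first terms in (5) contribute $\lesssim l2^{-l}\int P_\theta(E)\,d\Pi$ to (8).

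The sequence $G_n(T,R)$, $n\ge2^j$, is also a martingale. By Doob's inequality, the Cauchy–Schwarz inequality and (3), the second terms contribute at most

$$
2^{l+2}\int P_\theta\bigl(E,\ \|T-\psi(\theta)\|>R\bigr)\,d\Pi\le2^{l+2}e^{-2l}\int\sqrt{P_\theta(E)}\,d\Pi .
$$

This proves (8).

The second property is that expected losses at a small sample size can be estimated from a large sample. Choose a dense sequence $\theta_1,\theta_2,\ldots$ of distinct points of $\Theta$, finite if $\Theta$ is finite. Let $A_0,A_1,\ldots$ list, with repetitions if necessary, the sets on which the density of one $P_{\theta_k}$ exceeds that of another. The numbers $P_\theta(A_i)$ determine $P_\theta$ within the model.

Let $v$ be any $[0,1]$-valued statistic of the first $2^i$ observations, let $\eta>0$, and let $\mathcal T\subset[2\eta,1]$ be finite. Consider the vector $F(\theta)$ with coordinates

$$
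P_\theta(A_i)\quad\text{and}\quad F_t(\theta)=\mathrm E_\theta\Bigl[\Bigl\langle2+\frac{v-t}{\eta}\Bigr\rangle W_{il}(\psi(\theta))\Bigr],\quad t\in\mathcal T. \tag{9}
$$

The weight in (9) is zero for $v\le t-2\eta$ and one for $v\ge t-\eta$. We claim that for $j>i$ there is an estimator $\hat F$, based on $2^j$ observations, with

$$
\mathrm E_\theta|\hat F-F(\theta)|_\infty\lesssim4^l\,2^{-2\kappa(j-i)}, \tag{10}
$$

uniformly in the prior, $v$, $\eta$ and $\mathcal T$.

For $j=i+1$ take $\hat F=0$. Otherwise put $k=32l+8(j-i)$ and compute $\tilde T=T_{2^{j-1},k}$ from the first half of the sample. Cut the second half into $m=2^{j-i-2}$ blocks of length $2^{i+1}$. In (9), replace expectations by averages over the blocks, and $\psi(\theta)$ by $\tilde T$.

By (1) and (3), in each block $\|\tilde T-\psi(\theta)\|/r_0\lesssim2^lk^{2b}2^{-a(j-i)}$, except with probability $2e^{-k/8}$. By the Lipschitz property, the expected effect of using $\tilde T$ is therefore within the bound (10). With $\psi(\theta)$ restored, the integrand in (9) is the average of $1\{v>u,\ W_{il}(\psi(\theta))>u'\}$ over $u\in[t-2\eta,t-\eta]$ and $u'\in[0,1]$. For fixed $u'$, these events are upper level sets of a single real random variable. By the Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)], their empirical frequencies have uniform error exceeding $x$ with probability at most $2e^{-2mx^2}$. The remaining expected error is thus $\lesssim m^{-1/2}$, which proves (10).

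We now construct a prior satisfying (6) for finitely many parameters, sample sizes and levels. Fix $J\ge3$ and let $\Theta_J=\{\theta_k:k\le J\}$, $0\le j\le J$ and $3\le l\le J$. Let $\pi$ be the probability on $\Theta_J$ with weights proportional to $2^{-k}$. Define

$$
1-q=2^{-\beta^2\kappa/2},\qquad q_l=q(1-2^{-2\beta})2^{-2\beta l},\qquad \eta=\frac1{8J+12},
$$

and $\mathcal T=\{1,1-2\eta,\ldots,\frac12+2\eta\}$. Then $\sum_lq_l\le q\le1/2$, and $\mathcal T$ has $2J+3$ elements.

Let $\mathcal K$ be the compact convex set of tuples $K=(K_0,\ldots,K_J)$ of transition matrices on $\Theta_J$ whose diagonal entries are at least $1-q$. For $K\in\mathcal K$ put

$$
Q_j=K_jK_{j+1}\cdots K_J,\qquad\Pi=\pi Q_0,
$$

with $Q_j$ the identity for $j>J$. Thus $\Pi$ is the terminal law of a Markov chain, and it gives each point of $\Theta_J$ mass at least $2^{-2J-1}$. Form the losses $W_{jl}$ and their expectations $w_{jl}$ from this prior.

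For $\theta\in\Theta_J$ and samples $x$ of size $2^j$, define recursively in $j$

$$
U_j(\theta,x)=\sum_{i<j}\sum_{l=3}^J2^{\kappa(j-i)}8^{-l}\,\bigl|\hat F_{ilj}(x)-F_{il}(\theta)\bigr|_\infty ,
$$

$$
S_{jl}(\theta,x)=\Bigl\langle\frac{w_{jl}(\theta)}{\alpha_l}\Bigr\rangle\Bigl\langle2-\frac{U_j(\theta,x)}{2^{l+2}C_2}\Bigr\rangle,\qquad v_{jl}(x)=\max_{\theta\in\Theta_J}S_{jl}(\theta,x).
$$

Here $F_{il}$ is the vector (9) for $v=v_{il}$, and $\hat F_{ilj}$ is its estimator from (10). By (10), we can fix the constant $C_2$, independently of $J$, $K$ and $C_*$, so that

$$
\mathrm E_\theta U_j(\theta,\cdot)\le C_2. \tag{11}
$$

The score $S_{jl}(\theta,x)$ is large when $\theta$ has a large loss at stage $j$ and its behavior at the earlier stages agrees with that estimated from $x$.

Let $Z$ have the distribution of Sibuya (1979) on the positive integers, with generating function $\mathrm Eu^Z=1-\sqrt{1-u}$. Among $Z$ independent trials with success probability $p$, the chance of at least one success is exactly $\sqrt p$. This will match the square root in (8).

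Define a new transition matrix $K_j'$ as follows. From the state $\theta$, make an attempt of type $l$ with probability $q_l$, and stay at $\theta$ if no attempt is made. An attempt consists of three steps:

1. Draw $\tilde\theta$ from $Q_j(\theta,\cdot)$, draw $Z$, and draw independent samples $x_1,\ldots,x_Z$ of size $2^j$ from $P_{\tilde\theta}$.
2. Put $S(\theta')=\max_{z\le Z}S_{jl}(\theta',x_z)$ and $V=\max_{\theta'}S(\theta')$.
3. With probability $\langle4V-1\rangle$, move to a point $\theta'$ chosen with probabilities proportional to $(S(\theta')-V+\eta)_+$. Otherwise stay at $\theta$.

Then $K'\in\mathcal K$. The posteriors are continuous in $K$ at every sample that has positive density under some point of $\Theta_J$. By induction on $j$ and bounded convergence, so are all the quantities defined above. Hence $K\mapsto K'$ is continuous, and Brouwer's theorem gives a fixed point. From now on $K'=K$.

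We show first that late stages hardly change an early vector $F_{il}$. Fix $i,l$ and put

$$
d(\theta,\theta')=|F_{il}(\theta)-F_{il}(\theta')|_\infty^\beta,\qquad\Delta_j=\max_\theta\sum_{\theta'}Q_j(\theta,\theta')\,d(\theta,\theta').
$$

The function $d$ satisfies the triangle inequality and dominates $|F_{il}(\theta)-F_{il}(\theta')|_\infty$. Suppose that an attempt of type $l'$ at stage $j>i$ results in a move to $\theta'$. Then $S(\theta')>V-\eta>0$, so $U_j(\theta',x_z)\le2^{l'+3}C_2$ for some $z$. Comparing both $F_{il}(\theta')$ and $F_{il}(\tilde\theta)$ with $\hat F_{ilj}(x_z)$, we obtain

$$
d(\tilde\theta,\theta')\le8^{\beta l}2^{-\beta\kappa(j-i)}\Bigl(2^{l'+3}C_2+\max_{z\le Z}U_j(\tilde\theta,x_z)\Bigr)^\beta .
$$

By (11), the maximum exceeds $u$ with probability at most $\sqrt{C_2/u}$. Since $\beta<1/4$, the right side has expectation $\lesssim2^l2^{-\beta\kappa(j-i)}2^{\beta l'}$. Also $\mathrm E\,d(\theta,\tilde\theta)\le\Delta_j$ and $\sum_{l'}q_{l'}2^{\beta l'}\lesssim1$. The triangle inequality gives

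$$
\Delta_j\le q\Delta_j+C_3\,2^l2^{-\beta\kappa(j-i)}+\Delta_{j+1}.
$$

We have $\Delta_j=0$ for $j>J$, and $(1-q)^{-1}<2^{\beta\kappa}$. Summing a geometric series,

$$
\Delta_j\le C_4\,2^l\,2^{-\beta\kappa(j-i)}\qquad\text{for all }j>i, \tag{12}
$$

where $C_4\ge1$ depends on neither $J$ nor $C_*$.

Now suppose that $w_{jl}(\theta^*)>\alpha_l$ for some $\theta^*\in\Theta_J$ and some $j,l\le J$. Put

$$
H(t)=\int\sqrt{P_\theta(v_{jl}\ge t)}\,d\Pi(\theta).
$$

By (11), $S_{jl}(\theta^*,\cdot)=1$ with $P_{\theta^*}$-probability at least $1-2^{-l-2}$, so $H(1)\ge2^{-2J-2}$. Since $H\le1$ and $\mathcal T$ has $2J+3$ elements, some $t\in\mathcal T$ satisfies $H(t-2\eta)\le2H(t)$. Let $F_t$ be the corresponding coordinate of $F_{jl}$. Applying (8) to $E=\{v_{jl}\ge t-2\eta\}$ gives

$$
\int F_t\,d\Pi\le2C_1\,l\,2^{-l}H(t). \tag{13}
$$

For a lower bound, run the chain from $\pi$. The point $\tilde\theta$ drawn at stage $j$ has law $\pi K_0\cdots K_{j-1}Q_j=\Pi$. Hence the probability of an attempt of type $l$ at this stage with $V\ge t$ is exactly $q_lH(t)$. Such an attempt always results in a move, to a point $\theta'$ with $\langle w_{jl}(\theta')/\alpha_l\rangle>t-\eta>1/2$. On the event $U_j(\theta',\cdot)\le2^{l+2}C_2$ we then have $v_{jl}>t-\eta$, so the weight in (9) is one. By (11) and $\alpha_l\ge2^{-l}$,

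$$
F_t(\theta')\ge w_{jl}(\theta')-2^{-l-2}\ge\alpha_l/4 .
$$

Let $p=\lceil(2l+3+\log_2C_4)/(\beta\kappa)\rceil$. The bound on the diagonal entries gives $Q_{j+1}(\theta',\cdot)\ge(1-q)^pQ_{j+p}(\theta',\cdot)$, and $(1-q)^p\gtrsim2^{-\beta l}$. By (12), applied to $F_{jl}$, the mean of $F_t$ under $Q_{j+p}(\theta',\cdot)$ is at least $\alpha_l/4-2^{-l-3}\ge\alpha_l/8$. Since $F_t\ge0$,

$$
\int F_t\,d\Pi\ge q_lH(t)(1-q)^p\,\frac{\alpha_l}8\gtrsim2^{-3\beta l}\alpha_lH(t)=C_*\,l\,2^{-l}H(t).
$$

The implied constant is free of $J$ and $C_*$, and $H(t)>0$. For large $C_*$ this contradicts (13). Thus the fixed point prior, which we now call $\Pi_J$, satisfies (6) for $\theta\in\Theta_J$ and $j,l\le J$.

Finally, let $\Pi$ be a weak limit of the $\Pi_J$ along a subsequence. We must check that its posterior is defined almost surely under every $P_\theta$. Fix $k$ and $N$, and consider the closed set

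$$
\mathcal N_N=\bigl\{\theta:\max_{i\le N}|P_\theta(A_i)-P_{\theta_k}(A_i)|\le1/N\bigr\}.
$$

By (12) with $l=3$ and Markov's inequality, there is $j$, free of $J$, with $Q_j(\theta_k,\mathcal N_N)\ge1/2$ for all large $J$. Hence $\Pi_J(\mathcal N_N)\ge2^{-k-1}(1-q)^j$, and so $\Pi(\mathcal N_N)>0$. By compactness, the support of $\Pi$ contains a point of $\bigcap_N\mathcal N_N$, and the law at that point is $P_{\theta_k}$. An event of marginal probability zero, determined by $n$ observations, has probability zero throughout the support, by continuity. It therefore has probability zero at every $\theta_k$, and hence at every $\theta$.

Write $p_\theta^n$ for the density of $n$ observations. For continuous $g$, the map $\theta\mapsto g(\theta)p_\theta^n$ is continuous into $L_1$, so $\int gp_\theta^n\,d\Pi_J\to\int gp_\theta^n\,d\Pi$ in $L_1$. Along a further subsequence the convergence holds almost everywhere, for all $n$ and a countable dense set of $g$ containing $1$. The posteriors then converge weakly, almost surely under every $P_\theta$. Bounded convergence gives (6) for $\Pi$ at each $\theta_k$. Since $w_{jl}$ is continuous in $\theta$, (6) holds on all of $\Theta$. $\square$

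**Proof of Corollary 1.** Take the prior of Theorem 1 for some $M'\in(3,M)$. As in Low (1997), coverage forces a lower bound on the radius. Fix $\xi>0$, $\theta\in\Theta_0$ and $\gamma<\min(c_\xi/4,1/2)$, and let

$$
E=\Bigl\{h_n(\gamma)<\frac{c_\xi\epsilon_n(\theta)}{4M},\quad\|\psi(\theta)-\hat\psi_n\|\le M'h_n(\gamma)+\gamma\epsilon_n(\theta)\Bigr\}.
$$

By the triangle inequality, on $E$ statement (a) fails for every $\theta'$ in the mixture given by sharpness. Hence $P_\theta(E)\le\xi+C\gamma^{1-\delta}$ for large $n$. Except with probability $\xi+2C\gamma^{1-\delta}$, we therefore have both (a) and $h_n(\gamma)\ge c_\xi\epsilon_n(\theta)/(4M)$. For small $\gamma$, the latter gives $\gamma\epsilon_n(\theta)\le(M-M')h_n(\gamma)$. Let $\gamma\to0$ and then $\xi\to0$. $\square$

The same argument shows that (2) asks for nothing beyond the existence of honest confidence balls. Suppose that a rate satisfying (1) is sharp on $\Theta$. Suppose also that, uniformly in $\theta$ and large $n$, some balls cover with probability at least $0.95$ and have radius at most a multiple of $\epsilon_n(\theta)$ with probability at least $0.95$. The probability that they cover $\psi(\theta)$ with a radius below $c_\xi\epsilon_n(\theta)/2$ is at most $0.05+\xi$. Taking $\xi=0.05$, and using constant statistics for small $n$, we get (2) for a multiple of the rate. So, for sharp rates of polynomial type, *honest adaptive confidence balls exist if and only if they can be obtained by inflating the credible balls of a single prior.*

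The next result shows that the matching in Theorem 1 cannot be made exact, and that letting $\gamma_n\to0$ does not suffice in general experiments.

**Theorem 2.** *Let $M\ge1$.*

*(1) For every integer $L\ge2$ there is a finite i.i.d. model, satisfying (1) and (2) with $A=1$ and $a=b=1/2$, with the following property. For every prior there are $\theta$ and $\gamma$ such that statement (a) of Theorem 1 fails at $n=1$ with probability at least $L\gamma/2$.*

*(2) There is a compact model with independent, non-identically distributed observations, and a sharp rate satisfying (1) and (2), with the following property. If $\gamma_n\to0$ and $\sum_j\gamma_{2^j}=\infty$, then every prior has*
$$
\limsup_{n\to\infty}\ \sup_\theta P_\theta\bigl\{\|\psi(\theta)-\hat\psi_n\|>Mh_n(\gamma_n)+\gamma_n\epsilon_n\bigr\}\ge1/2 .
$$

Thus Theorem 1 is false for $\delta=0$. Without identical distributions, even $\gamma_n=1/\log n$ can fail for all priors.

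**Proof of Theorem 2.** Put $\tau=1/(4M)$ and use the maximum norm.

For the first part, let $\theta=(g,u)\in\{0,1\}^L\times\{1,\ldots,L\}$ and $\psi(\theta)=(\tau^{L-i}g_i)_{i\le L}$. An observation is a copy of $g$ in which digit $u$ is flipped with probability $p_u=\tau^L2^{-u}$. One observation gives $g$ exactly with probability at least $3/4$, so the conditions hold with $\epsilon_n=R_n=n^{-1/2}$.

For any prior, put $\pi_i=\Pi(u=i)$. Since $\sum_j\sum_{i\ge j}\pi_ip_i/p_j\le2$, there is $j$ for which the marginal probability of a flip in a position $i\ge j$ is at most $\gamma=2p_j/L$. The posterior probability of such a flip is then at most $\gamma$ at some observation $x$ of positive marginal probability. At this $x$, the ball with center $(\tau^{L-i}x_i)_{i\le L}$ and radius $\tau^{L-j+1}$ has credibility at least $1-\gamma$. Take $u=j$, and let $g$ be $x$ with digit $j$ flipped. This parameter produces $x$ with probability $p_j=L\gamma/2$, and its distance from the center is $\tau^{L-j}>M\tau^{L-j+1}+\gamma$.

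For the second part, let $\theta=(g,u)\in\{0,1\}^{\mathbb N}\times(\mathbb N\cup\{\infty\})$ and $\psi(\theta)=(\tau^ig_i)_{i\ge1}\in c_0$. The observation $X_n$ is constant unless $n=2^j$ with $j\ge1$, and $X_{2^j}=(g_{j-1},Y_j)$, where $g_0=0$. Here $Y_j=g_j$ if $u\ne j$, and $Y_j$ is a fair coin if $u=j$. For $2^j\le n<2^{j+1}$, the data reveal $g_1,\ldots,g_{j-1}$ and do not involve $g_{j+1}$. Hence $\epsilon_n=\tau^j$ satisfies (1) and (2) and is sharp.

For any prior, $\Pi(u=j)\le\gamma_{2^j}\le\tau$ for infinitely many $j$. Take such a $j$ and $n=2^j$. The observable event that $Y_i=g_i$ for all $i<j$ has marginal probability at least $1/2$, while $Y_j\ne g_j$ has marginal probability $\Pi(u=j)/2$. So at some data value in the former event, of positive marginal probability, the posterior probability of $g_j\ne Y_j$ is at most $\gamma_n$. There $h_n(\gamma_n)\le\tau^{j+1}$. A parameter with $u=j$, $g_i=Y_i$ for $i<j$ and $g_j=1-Y_j$ produces these data with probability $1/2$. Its distance from $\hat\psi_n$ is at least $(1-\gamma_n)\tau^j>M\tau^{j+1}+\gamma_n\tau^j$. $\square$

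Ghosal (2015) also asked about $L_\infty$-regions, fully Bayesian procedures, unknown variance, and the analog of a polished tail in density estimation and regression. Corollary 1 lets us treat these together. Consider either a sample from a periodic density $f$ on $[0,1]$, or regression on a periodic function $f$ with uniform random design and $N(0,\sigma^2)$ errors, with $\sigma$ unknown. Take $\psi=f$ and the supremum norm.

Let $f_{jk}$, $j\ge0$, $0\le k<2^j$, be the coefficients of $f$ in a periodized orthonormal basis of continuous compactly supported wavelets. Put
$$d_j=2^{j/2}\max_k|f_{jk}|,\qquad t_j=\sum_{i\ge j}d_i.$$
The supremum norm of the part of $f$ at level $j$ is of order $d_j$. For fixed $L_0>1$ and integers $\rho,j_0\ge1$, we require

$$
t_j\le L_0(d_j+\cdots+d_{j+\rho-1})\qquad\text{for all }j\ge j_0. \tag{14}
$$

This is a supremum-norm version of the polished tail condition, related to the self-similarity of Giné and Nickl (2010) but with no reference to a smoothness exponent. Let $\Theta(B)$ be defined by (14) and $|\int f|+t_0\le B$, together with $f\ge1/B$ for densities and $1/B\le\sigma\le B$ for regression. Put

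$$
s_j=\sqrt{2^j(j+1)/n},\qquad e_n(f)=\min_{j\ge j_0}(t_j+s_j).
$$

If $f$ lies in a Hölder ball of order $\alpha$ below the regularity of the wavelets, then $t_j\lesssim2^{-j\alpha}$, so $e_n(f)$ is at most a multiple of the minimax rate $(\log n/n)^{\alpha/(2\alpha+1)}$.

**Corollary 2.** *In either model, for every $B$ there is a prior with the following property. For any prescribed coverage below one, there is a fixed $\gamma$ such that the band $\{f:\|f-\hat f_n\|_\infty\le4h_n(\gamma)\}$ around the posterior mean has at least that asymptotic coverage, and has width $O_P(e_n(f))$, uniformly on $\Theta(B)$.*

**Proof of Corollary 2.** We apply Corollary 1 with $\Theta=\Theta(2B)$, $\Theta_0=\Theta(B)$, and $\epsilon_n$ a large multiple of $e_n$. Constants now depend on the class and the wavelets.

Condition (14) says that $t_{j+\rho}\le(1-1/L_0)t_j$, so $\Theta$ is compact, and continuity in total variation is clear. Also $e_1$ is of order one, and $e_m\ge\sqrt{n/m}\,e_n$ for $m\ge n$. Increase the index that minimizes $t_j+s_j$ at sample size $n$ by $\lfloor\frac14\log_2(m/n)\rfloor$. Since $s_{j+1}\le2s_j$, this gives $e_m\lesssim(n/m)^ae_n$ for some $a>0$. Hence (1) holds with $b=1/2$.

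Let $j^*$ be the least $j\ge j_0$ with $t_j\le s_j$. Then $s_{j^*}$ is of order $e_n$, and in particular bounded. By Bernstein's inequality and a union bound, with probability at least $3/4$ the empirical coefficients satisfy $2^{j/2}\max_k|\hat f_{jk}-f_{jk}|\lesssim s_j$ for all $j\le j^*+\rho$, and $\int f$ is estimated with error $\lesssim n^{-1/2}$. Let $\hat d_j$ be the empirical version of $d_j$. For a large constant $C'$, let $\hat\jmath$ be the least $j\ge j_0$ with $\hat d_j+\cdots+\hat d_{j+\rho-1}\le C's_j$, or $j_0$ if there is none. On the above event $\hat\jmath\le j^*$, and (14) gives $t_{\hat\jmath}\lesssim s_{\hat\jmath}$. Thus $s_{\hat\jmath}$ is of order $e_n$, and the empirical series truncated below level $\hat\jmath$ has error $\lesssim e_n$. This is (2), with $R_n$ a multiple of $s_{\hat\jmath}$.

It remains to check sharpness. If $j^*>j_0$, then (14) at $j^*-1$ gives a level $i$ with $j^*-1\le i\le j^*+\rho-2$ and $d_i\gtrsim s_i$. Keep one largest coefficient at level $i$ fixed. Shift any one of the other $2^i-1$ coefficients by $c\sqrt{(i+1)/n}$, against its sign (either way if it is zero). For small $c$ this changes none of the $d_j$. If $j^*=j_0$, take $i=0$ and shift the single coefficient at that level by $c/\sqrt n$.

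In both cases, for large $n$ the alternatives lie in $\Theta(2B)$, have the same rate as $f$, and are at distance of order $c\,e_n$ from it. The product of the likelihood ratios of two alternatives has expectation one if their wavelets have disjoint supports, and at most $e^{C''c^2(i+1)}$ otherwise. Each wavelet overlaps a bounded number of others at its level. The $\chi^2$-divergence of the uniform mixture from the true law is therefore $\lesssim2^{-i}(e^{C''c^2(i+1)}-1)$, which tends to zero as $c\to0$, uniformly in $i$. $\square$

Theorem 1 is an existence result. The prior depends on the model and on $\psi$, and the theorem says nothing about parameters outside $\Theta$. We do not know an efficient way to compute such a prior. It would also be useful to allow a countable union of compact classes, with constants that depend on the class.

Finally, the factor $3$ enters only through the stopping argument for (8), which compares balls with different centers across a dyadic range of sample sizes. We leave open the smallest inflation factor that works in every norm.
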